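# HORIZON-FREE FUTURE COMPARISON: THE EXACT CANDIDATE THRESHOLD OF POLAR SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared-Future Polar Sampling (SFPS) ranks $m$ candidate openings by estimating their future power sums, with exponent $\alpha$, from $n$ shared continuations of length at most $H$. Its consistency theorem keeps $H$ fixed and rests on the mean-square bound $(H+1)m^H/n$. We determine when the dependence on $H$ can be removed without changing the algorithm. For every $\alpha\ge2$, the worst-case mean-square error is of order $1/n$, uniformly in the horizon and the vocabulary, **if and only if**

$$m<m_*(\alpha):=\min_{0<P<1}\frac{2\alpha\log(1/P)}{\log\left(1+\frac{(1-P)^{2\alpha}}{1-P^{2\alpha}}\right)}.$$

The error grows polynomially in $H$ at this threshold and exponentially above it. The threshold is asymptotic to $2\alpha\log_2\alpha$, and for $\alpha=4$ it allows exactly $m\le47$. For every $\alpha>1$ and every $m$, we also prove that the selected candidate is consistent uniformly in $H$ at any fixed margin. For $\alpha\ge2$ and $m\ge m_*$, the worst-case probability of a wrong selection is $n^{-\Theta(\sqrt{m_*/m})}$. At the reported SFPS setting, the mean-square bound improves from about $5\times10^{88}/n$ to $124/(n-1)$.

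## 1 INTRODUCTION

Does a decoder that looks further ahead need more rollouts to reach the same accuracy? Power sampling scores an opening by the powered likelihoods of its continuations (Karan & Du, 2025). SFPS estimates these scores for several openings at once, using a single set of continuations (Anonymous, 2026). It draws each token from a *polar* proposal that minimizes the error of the current step. Appendix A reviews related work.

The main theorem of Anonymous (2026, Theorem 5.1) shows that the estimate and the selected opening are consistent at a fixed horizon. Its proof bounds the mean-square error by $(H+1)m^H/n$. A classical result on Latin hypercube sampling removes the factor $H+1$ (Owen, 1997). The factor $m^H$ is the main difficulty. One polar step can enlarge the weight by $\sqrt m$, and **one-step optimality does not say how often such a step can recur**.

**From weight growth to spent probability.** We show that the weight grows only when some candidate loses probability along the sampled path. A candidate that has lost too much stops affecting the proposal until the others have lost comparable amounts. Sustained growth therefore requires the candidates to take turns. The number $m_*$ is the pool size at which the growth from a full round offsets the probability spent on it.

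**From spent probability to an exact threshold.** A two-token model in which candidates take turns gives the lower bound. The matching upper bound must exclude faster growth on every branching tree. We prove it with a potential built from the geometric mean of the candidates' likelihoods.

**Contributions and results.** Theorem 5.1 gives the exact condition for horizon-free mean-square consistency when $\alpha\ge2$. Theorem 5.2 gives horizon-free decision consistency for all $\alpha>1$ and all pool sizes, together with a lower bound on its rate. Both concern the original estimator with its dependent, stratified continuations. For $1<\alpha<2$, we locate the mean-square threshold only between $(1-1/\alpha)m_*$ and $m_*$.

## 2 Long horizons: what must stay bounded?

We use the setting of Anonymous (2026). Fix $\alpha>1$ and $m\ge2$ candidates, or *rows*, with positive weights $b_i$ summing to one. Row $i$ has arbitrary next-token distributions $p_i(x\mid h)$ on a finite vocabulary, and $p_i(h)$ denotes the probability of the string $h$. A future $y$ stops at EOS or after $H$ tokens. The target and the error norm are

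$$W_i=b_iB_i,\qquad B_i=\sum_y p_i(y)^\alpha,\qquad \|e\|_b^2=\sum_i\frac{e_i^2}{b_i}\ge\|e\|_2^2 .$$

Openings that have already ended are evaluated exactly by SFPS. Removing them and renormalizing $b$ can only increase the error, so $m$ counts the remaining rows.

After common factors cancel, the polar proposal is

$$g(x\mid h)=\frac{R(hx)}{\sum_{x'}R(hx')},\qquad R(h)=\Big(\sum_i b_i\,p_i(h)^{2\alpha}\Big)^{1/2}. \tag{1}$$

Let $G(y)$ be its path probability. Token $t$ of future $y_j$ is obtained by applying the inverse CDF of $g$ to $U_{jt}=(\sigma_t(j)+V_{jt})/n$. Here the $\sigma_t$ are uniform permutations of $\{0,\dots,n-1\}$, the $V_{jt}$ are uniform on $[0,1)$, and all are independent. The decoder computes

$$M_{ij}=\frac{b_i\,p_i(y_j)^\alpha}{G(y_j)},\qquad \widehat W_i=\frac1n\sum_{j=1}^nM_{ij},$$

and selects a row maximizing $\widehat W_i$.

Since $R(\varnothing)=1$, the norm of the column belonging to $y$ telescopes:

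$$Z(y):=\frac{R(y)}{G(y)}=\prod_{t=0}^{|y|-1}S(y_{\le t}),\qquad S(h):=\frac{\sum_xR(hx)}{R(h)}. \tag{2}$$

We consider only strings with $R>0$, and take moments of $Z$ under $G$. The following standard reduction handles the dependence between columns.

**Proposition 2.1 (One column controls the comparison).** *For $n\ge2$, $0<\theta\le1$ and $\delta>0$,*

$$\frac{\mathbb EZ^2}{n}-1\le\mathbb E\|\widehat W-W\|_b^2\le\frac{\mathbb EZ^2}{n-1},\qquad \mathbb P\big(\|\widehat W-W\|_b\ge\delta\big)\le\frac{12\,\mathbb EZ^{1+\theta}}{n^\theta\delta^{1+\theta}}. \tag{3}$$

Appendix B derives this from Owen's variance bound.

> **Research question: when does polar sampling remain stable?**
> For which pool sizes is $\mathbb EZ^2$ bounded over all models and all horizons?

## 3 From one token to a whole continuation

### 3.1 What a large step costs

Define

$$\kappa(P)=\frac{(1-P)^{2\alpha}}{1-P^{2\alpha}},\quad \kappa(1)=0,\qquad m_*=\min_{0<P<1}\frac{2\alpha\log(1/P)}{\log(1+\kappa(P))},\qquad \mu=\frac m{m_*}.$$

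Thus $\mu$ is the pool size relative to the threshold, and

$$\log(1+\kappa(P))\le\frac{2\alpha}{m_*}\log\frac1P\qquad(0<P\le1). \tag{4}$$

Write $u_i(h)=b_i^{1/(2\alpha)}p_i(h)$. Then $R(h)^2=\sum_iu_i(h)^{2\alpha}$ and $\sum_xu_i(hx)=u_i(h)$.

**Lemma 3.1 (Any one token bounds the step).** *Fix a nonterminal $h$, a token $x$, and a set $I$ of rows. Put*

$$r=\frac{R(hx)}{R(h)},\qquad K_I=\sum_{i\in I}\kappa(p_i(x\mid h)),\qquad D_I=\sum_{i\notin I}\frac{(u_i(h)-u_i(hx))^\alpha}{R(h)}.$$

*Then*

$$S(h)\le r+\sqrt{(1-r^2)K_I}+D_I\le\sqrt{1+K_I}+D_I. \tag{5}$$

By Eq. (4), each row in $I$ pays for its share of the growth with a loss of log-probability. The term $D_I$ collects rows whose remaining weight is already small.

### 3.2 Adding the costs along a path

**Proposition 3.2 (Path bounds without the horizon).** *For every $\alpha>1$ and every future $y$,*

$$Z(y)\le2^{m/2}(em_*)^\mu R(y)^{-\mu},\qquad Z(y)\le e^{m+m/\sqrt{6\mu}}\,R(y)^{-\sqrt{6\mu}}. \tag{6}$$

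*In particular, if $\mu\le1-1/\alpha$, then*

$$\mathbb EZ^2\le2^{m/2}(em_*)^\mu\,m^{(1+\mu)/2}. \tag{7}$$

Appendix C proves both results. The condition $\mu\le1-1/\alpha$ arises because Eq. (6) treats every leaf as if it were extremal. To reach $\mu<1$, we must compare sibling branches.

## 4 From single paths to the whole tree

### 4.1 Branching cannot speed up the growth

**Proposition 4.1 (Branching inequality).** *Let $\alpha\ge2$ and $m\le m_*$. Let $(Q_{ix})$ be a matrix whose $m$ rows are probability vectors, and put $\omega_x=\prod_iQ_{ix}^{1/m}$. Suppose $\omega=\omega_{x^*}=\max_x\omega_x>0$. Then*

$$\Big(1+\sum_i\kappa(Q_{ix^*})\Big)^{1/2}\sum_x\omega_x^\alpha\le\omega^\gamma,\qquad \gamma=\alpha\min\Big\{1-\mu,\frac1{800}\Big\}. \tag{8}$$

The first factor bounds the weight growth, by Lemma 3.1. The second is the fraction of the potential $\prod_iu_i^{\alpha/m}$ that survives the step. This potential vanishes as soon as one row has probability zero, so it does not control $R$. We repair it by adding a small multiple of $\sum_ju_j$ to each coordinate. The slack $\omega^\gamma$ absorbs the resulting error.

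**Proposition 4.2 (Second moment up to the threshold).** *Let $\alpha\ge2$ and $A=m(\alpha+2m)$. For every model and every $H\ge1$,*

$$\mathbb EZ^2\le(2A^2/\gamma^2)^\alpha\quad\text{if }m<m_*,\qquad\quad \mathbb EZ^2\le e\,(2A^2H^2)^\alpha\quad\text{if }m=m_*.$$

The proofs are in Appendix D.

### 4.2 Candidates that take turns attain the threshold

Let $\varepsilon$ attain the minimum defining $m_*$, and put $\nu=\log(1+\kappa(\varepsilon))$. The *cyclic model* has two tokens, $\bullet$ and EOS, and weights $b_i\propto\varepsilon^{2\alpha(i-1)/m}$. At step $t$, the row $i\equiv t\pmod m$ emits $\bullet$ with probability $\varepsilon$. Every other row emits $\bullet$ with probability one.

**Proposition 4.3 (Growth at and above the threshold).** *Let $\alpha>1$. In the cyclic model, $\mathbb EZ^2\ge cH$ if $m=m_*$, where $c=c(\alpha)>0$. If $m>m_*$, then*

$$\mathbb EZ^2\ge\exp\Big(\frac{\nu(\sqrt\mu-1)}{\mu}H\Big).$$

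Appendix E computes this moment exactly.

## 5 The complete guarantee

Let $\mathcal E_{n,H}$ be the supremum of $\mathbb E\|\widehat W-W\|_b^2$ over all finite vocabularies, weights and models with $m$ rows and horizon $H$.

**Theorem 5.1 (Exact threshold for horizon-free comparison).** *Let $\alpha\ge2$ and $m\ge2$. There are $c,C>0$, depending only on $\alpha$ and $m$, such that for all $n\ge2$ and $H\ge3$,*

$$\begin{aligned}
c/n&\le\mathcal E_{n,H}\le C/n&&\text{if }m<m_*,\\
cH/n-1&\le\mathcal E_{n,H}\le CH^{2\alpha}/n&&\text{if }m=m_*,\\
e^{cH}/n-1&\le\mathcal E_{n,H}\le e^{CH}/n&&\text{if }m>m_*.
\end{aligned}$$

*The upper bounds also hold for $H=1,2$. Hence $\sup_H\mathcal E_{n,H}\to0$ if $m<m_*$, and otherwise this supremum is infinite for every $n\ge2$.*

The threshold is the same for the Euclidean error, because the weights in the lower-bound models depend only on $\alpha$ and $m$.

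An unbounded second moment does not prevent a correct selection. If $W$ has a unique largest entry $k$, define its *margin* as $\min_{j\ne k}(W_k-W_j)/\sqrt{b_k+b_j}$, following Anonymous (2026, Appendix F.4).

**Theorem 5.2 (Horizon-free selection for every pool size).** *Let $\alpha>1$, $m\ge2$, and*

$$\theta=\min\Big\{1,\frac{1-1/\alpha}{\sqrt{6\mu}}\Big\}.$$

*The constants below depend only on $\alpha$ and $m$.*

*(a) For every model, every $H\ge1$, every $n\ge2$ and every $\delta>0$,*

$$\mathbb P\big(\|\widehat W-W\|_b\ge\delta\big)\le\frac{C}{n^\theta\delta^{1+\theta}}.$$

*If the margin is at least $\delta$, the same bound holds for the probability of selecting a wrong row. One may take $\theta=1$ when $\mu\le1-1/\alpha$, and also when $\alpha\ge2$ and $\mu<1$.*

*(b) If $\mu\ge1$, there are $c,\delta_0>0$ with the following property. For every sufficiently large $n$, there is a horizon $H=O(\log n)$ at which the cyclic model has margin at least $\delta_0$ and SFPS selects a wrong row with probability at least $c\,n^{-1/(2\sqrt\mu-1)}$.*

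For $\alpha\ge2$ and $\mu\ge1$, the best horizon-free decay exponent therefore lies between $1/(5\sqrt\mu)$ and $1/\sqrt\mu$. Appendix F proves both theorems.

## 6 Consequences and scope

**Size of the threshold.** Appendix G shows that

$$m_*(\alpha)\ge4\alpha,\qquad m_*(\alpha)\sim2\alpha\log_2\alpha\ \ (\alpha\to\infty),\qquad 47<m_*(4)<48.$$

At $\alpha=4$, a pool of 47 candidates has bounded mean-square error at every horizon. A pool of 48 can have error exponential in $H$.

**The reported setting.** Anonymous (2026) use $\alpha=4$, $m\le8$ and $H=96$. Equation (7), with $\mu<8/47$ and $m_*<48$, gives $\mathbb EZ^2<124$.

Table 1: **Bounds on $\mathbb E\|\widehat W-W\|_b^2$** for $\alpha=4$ and $m=8$.

| Analysis | General $H$ | $H=96$ |
|---|---|---|
| Anonymous (2026), Eqs. (G.5), (G.7) | $(H+1)8^H/n$ | $\approx4.8\times10^{88}/n$ |
| The same column bound with Owen (1997) | $8^H/(n-1)$ | $\approx5.0\times10^{86}/(n-1)$ |
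| This paper | $124/(n-1)$ | $124/(n-1)$ |

**The growth comes from the polar rule.** The Mass proposal, $g(x\mid h)\propto\sum_ib_ip_i(hx)^\alpha$, never has smaller one-step error than the polar proposal. Under it, however, the sum of the running weights never increases. Thus $M_{ij}\le1$ and $\mathbb E\|M_{:j}\|_b^2\le\sum_iB_i\le m$. Owen's bound then gives mean-square error at most $m/(n-1)$ at every horizon. Above the threshold, the locally optimal rule can therefore be exponentially worse than the Mass rule.

**What is not proved.** The exact threshold for $1<\alpha<2$ remains open. Like the original theorem, our results concern absolute error, and a particular model's margin may shrink as $H$ grows. The constant 124 is still too large to certify the reported runs with $n=4$.

## A Related work

**Guarantees for power sampling.** The closest work is Anonymous (2026). The estimator, the weighted norm, the one-step identity behind Eq. (2), the bound $Z\le m^{H/2}$ and the margin argument all come from that paper. It also observes that the polar rule need not be optimal over whole paths. For a single row, the rule is sampling at temperature $1/\alpha$, whose one-step optimality is studied by Azizi et al. (2026) and Tomihari & Sato (2026). Azizi et al. note that the weight is then at most one, so the growth studied here requires several rows. Ji et al. (2026) estimate future power sums by rollouts with a jackknife correction. Nguyen et al. (2026) bound finite-particle error in terms of a $\chi^2$ divergence between target and proposal.

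**Sequential importance sampling.** Bezáková et al. (2006) and Bousquet-Mélou (2011) analyze failures and variances of particular sequential samplers. Chatterjee & Diaconis (2018) show by truncation that variance can overstate the required sample size. Theorem 5.2 is an instance of that distinction. Liu et al. (2024) design a shared behavior policy for several target policies and prove variance reduction under similarity conditions. We impose no similarity between rows.

**Tools.** The stratification in SFPS is Latin hypercube sampling (McKay et al., 1979), and we use the variance bound of Owen (1997). Controlling the second moment of a state-dependent importance sampler by a potential is an established method (Dupuis & Wang, 2007; Blanchet & Glynn, 2008). Our regularization resembles a defensive mixture (Hesterberg, 1995), but it enters only the analysis. Our contribution is the choice of potential, the inequalities (5) and (8), and the matching cyclic model.

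## B From column moments to the stratified estimate

We use the following result of Owen (1997). If $U_1,\dots,U_n$ is a Latin hypercube sample in $[0,1)^H$ with $n\ge2$, and $f$ is square-integrable, then

$$\operatorname{Var}\Big(\frac1n\sum_jf(U_j)\Big)\le\frac{\operatorname{Var}f(U)}{n-1},$$

where $U$ is uniform on the cube. Summing over coordinates extends this to vector-valued $f$ in the norm $\|\cdot\|_b$.

*Proof of Proposition 2.1.* Each column is the same function of its stream $U_j=(U_{j1},\dots,U_{jH})$. Each stream is uniform, so $y_j\sim G$ and $\mathbb EM_{:j}=W$. Owen's bound gives the mean-square upper bound. The columns are nonnegative, so $\mathbb E\|\widehat W\|_b^2\ge\mathbb EZ^2/n$. Subtracting $\|W\|_b^2=\sum_ib_iB_i^2\le1$ gives the lower bound.

For the tail bound, split each column according to whether $Z\le n\delta$. By Owen's bound and Chebyshev's inequality, the centered average of the small parts has norm at least $\delta/2$ with probability at most

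$$\frac{4\,\mathbb E[Z^2;Z\le n\delta]}{(n-1)\delta^2}\le\frac{8\,\mathbb EZ^{1+\theta}}{n^\theta\delta^{1+\theta}}.$$

The centered average of the large parts has expected norm at most $2\mathbb E[Z;Z>n\delta]\le2(n\delta)^{-\theta}\mathbb EZ^{1+\theta}$. Markov's inequality at $\delta/2$ contributes the remaining constant 4. □

## C Growth along one continuation

### C.1 The function $\kappa$

With $a=2\alpha>2$, differentiation gives

$$-\kappa'(P)=\frac{a(1-P)^{a-1}(1-P^{a-1})}{(1-P^a)^2}\in[0,a]. \tag{C.1}$$

The upper bound uses $1-P^{a-1}\le1-P^a$ and $1-P\le1-P^a$. Thus $\kappa$ decreases from 1 to 0 and is $2\alpha$-Lipschitz. Since $0\le\kappa\le1$,

$$\kappa\le\frac{\log(1+\kappa)}{\log2}. \tag{C.2}$$

Also $\kappa(P)\le(1-P)^{2\alpha-1}$. The ratio defining $m_*$ therefore tends to infinity at both endpoints, and its minimum is attained. Finally, $\kappa(P)\le(1-P)^2/(1-P^2)$ gives $1+\kappa(P)\le2/(1+P)\le P^{-1/2}$. Hence $m_*\ge4\alpha$.

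### C.2 One step

*Proof of Lemma 3.1.* Put $\Delta_i=u_i(h)-u_i(hx)=\sum_{x'\ne x}u_i(hx')$. Since $R\le\sum_iu_i^\alpha$ and $\alpha\ge1$,

$$\sum_{x'\ne x}R(hx')\le\sum_i\sum_{x'\ne x}u_i(hx')^\alpha\le\sum_i\Delta_i^\alpha.$$

The definition of $\kappa$ gives $\Delta_i^{2\alpha}=\kappa(p_i(x\mid h))\,\big(u_i(h)^{2\alpha}-u_i(hx)^{2\alpha}\big)$. By Cauchy–Schwarz,

$$\sum_{i\in I}\Delta_i^\alpha\le\sqrt{K_I\,\big(R(h)^2-R(hx)^2\big)}.$$

This proves the first inequality in Eq. (5). The second is Cauchy–Schwarz for the vectors $(r,\sqrt{1-r^2})$ and $(1,\sqrt{K_I})$. □

### C.3 A whole path

*Proof of Proposition 3.2.* Fix $y$, write $h_t=y_{\le t}$, and let $0<\tau\le1$. Call row $i$ *active* at $h_t$ if $u_i(h_t)^\alpha\ge\tau R(y)$. An inactive row stays inactive. Apply Lemma 3.1 to each step $h_t\to h_{t+1}$, with $I$ the rows active at $h_t$. Denote the resulting quantities by $r_t,K_t,D_t$.

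Once a row is inactive, its later decrements sum to at most $(\tau R(y))^{1/\alpha}$. Their $\alpha$th powers therefore sum to at most $\tau R(y)$. Since $R(h_t)\ge R(y)$,

$$\sum_tD_t\le m\tau. \tag{C.3}$$

Now consider the steps at which row $i$ is active, leaving out the last such step. The row is still active after these steps, and $u_i(\varnothing)\le1$. The product of its token probabilities over them is thus at least $(\tau R(y))^{1/\alpha}$. By Eq. (4), these steps satisfy

$$\sum\log(1+\kappa)\le\frac2{m_*}\log\frac1{\tau R(y)}. \tag{C.4}$$

At the omitted step, $\kappa\le1$.

The second inequality in Eq. (5) gives $S(h_t)\le e^{D_t}\prod_{i\text{ active}}(1+\kappa)^{1/2}$. Multiplying over $t$,

$$Z(y)\le e^{m\tau}\,2^{m/2}\,(\tau R(y))^{-\mu}.$$

The choice $\tau=1/m_*$ proves the first bound in Eq. (6).

For the second bound, take $\tau=1$ and $L=\log(1/R(y))=\sum_t\log(1/r_t)$. Equations (C.2) and (C.4) give $\sum_tK_t\le m+3\mu L$, because $2/\log2<3$. The first inequality in Eq. (5) gives

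$$\log S(h_t)\le S(h_t)-1\le\sqrt{2K_t\log(1/r_t)}+D_t.$$

Summing and applying Cauchy–Schwarz,

$$\log Z(y)\le m+\sqrt{2mL+6\mu L^2}\le m+\frac m{\sqrt{6\mu}}+\sqrt{6\mu}\,L.$$

To pass to moments, note that for $1/\alpha\le a\le1$,

$$\mathbb EZ^{1+\theta}=\sum_yR(y)Z(y)^\theta,\qquad \sum_yR(y)^a\le\sum_ib_i^{a/2}\sum_yp_i(y)^{\alpha a}\le m^{1-a/2}. \tag{C.5}$$

Taking $\theta=1$ and $a=1-\mu$ proves Eq. (7). □

## D The upper bound at the exact threshold

Throughout this appendix, $\alpha\ge2$ and $\mu\le1$.

### D.1 Three scalar estimates

Let $c=2\alpha/m_*$. For $0<P\le1$, write

$$d=1-P,\qquad \ell=\log\frac1P,\qquad k=\frac{\kappa(P)}c,\qquad w=\ell-\frac{\log(1+\kappa(P))}c.$$

The quantity $w$ is the slack in Eq. (4), so $0\le w\le\ell$.

**Lemma D.1 (Estimates uniform in $\alpha$).** *For all $P$, we have $k\le\frac32\ell$ and $k\le\frac52(\ell-d)$. For $P\ge9/16$, we have $w\ge\frac56d$.*

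*Proof.* Equations (4) and (C.2) give $k\le\ell/\log2\le\frac32\ell$.

Put $a=(7/8)^{2\alpha-4}\le1$. Equation (4) at $P=1/8$ and concavity of the logarithm give

$$c\ge\frac{\log(1+a(7/8)^4)}{\log8}\ge a\,\frac{\log(1+(7/8)^4)}{\log8}\ge0.22\,a.$$

For $1/8\le P<1$, we have $\kappa(P)\le a\,d^4/(1-P^4)$. Therefore

$$k\le\frac{4.55\,d^3}{1+P+P^2+P^3}\qquad(P\ge1/8). \tag{D.1}$$

We next prove $k\le\frac52(\ell-d)$. If $P\le1/8$, then $d/\ell\le(7/8)/\log8<0.421$. Hence $\frac52(\ell-d)\ge1.447\,\ell\ge\ell/\log2\ge k$. If $P\ge1/8$, use the classical inequality

$$\ell\ge\frac{3(1-P^2)}{1+4P+P^2}.$$

It holds because the difference vanishes at $P=1$ and has derivative $-(1-P)^4/[P(1+4P+P^2)^2]$. It gives $\ell-d\ge d^2(2+P)/(1+4P+P^2)$. By Eq. (D.1), it remains to check that

$$\begin{aligned}&(2+P)(1+P+P^2+P^3)-1.82(1-P)(1+4P+P^2)\\&\qquad=(0.18-2.46P+8.46P^2)+4.82P^3+P^4\ \ge\ 0.\end{aligned}$$

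This holds because the quadratic has discriminant $6.0516-6.0912<0$.

Finally, if $P\ge9/16$, the denominator in Eq. (D.1) is at least 2. Thus

$$w\ge\ell-k\ge d+\tfrac12d^2+\tfrac13d^3-2.275\,d^3\ge d\,(1+\tfrac12d-2d^2).$$

The last factor is concave. Its values at $d=0$ and $d=7/16$ are $1$ and $107/128$, both larger than $5/6$. □

### D.2 The branching inequality

*Proof of Proposition 4.1.* Put $P_i=Q_{ix^*}$, and let $\langle\cdot\rangle$ denote the average over $P_1,\dots,P_m$. Define

$$\lambda=\langle\ell\rangle=\log\frac1\omega,\qquad K=\sum_i\kappa(P_i)=2\alpha\mu\langle k\rangle,$$

$$s=\prod_i(1-P_i)^{1/m},\qquad T=\sum_{x\ne x^*}\Big(\frac{\omega_x}\omega\Big)^2.$$

Hölder's inequality gives $\sum_{x\ne x^*}\omega_x\le s$. The arithmetic–geometric mean inequality gives $s\le\langle d\rangle\le1-\omega$. Since $\omega_x\le\omega$ and $\alpha\ge2$,

$$\sum_x\omega_x^\alpha\le\omega^\alpha(1+T),\qquad \omega^2T\le s\min\{s,\omega\}. \tag{D.2}$$

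It therefore suffices to prove

$$\tfrac12\log(1+K)+\log(1+T)\le(\alpha-\gamma)\lambda. \tag{D.3}$$

**Case 1: $\lambda\le\log(4/3)$.** List each $P_i$ twice, and divide the list into its $m$ largest and its $m$ smallest entries. The geometric means of the two halves have product $\omega^2$. The lower half therefore has geometric mean at least $\omega^2$, and every entry of the upper half is at least $\omega^2\ge9/16$.

On the lower half, the geometric mean of $d$ is at most $1-\omega^2$, by the arithmetic–geometric mean inequality. On the upper half, the average of $w$ is at most $2\langle w\rangle$. By Lemma D.1, the geometric mean of $d$ there is at most $\frac{12}5\langle w\rangle$. These two geometric means of $d$ have product $s^2$, so

$$T\le\frac{s^2}{\omega^2}\le\frac{1-\omega^2}{\omega^2}\cdot\frac{12}5\langle w\rangle\le\frac{28}{15}\langle w\rangle\le\frac{14}{15}\alpha\langle w\rangle.$$

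Also,

$$\tfrac12\log(1+K)\le\tfrac12\sum_i\log(1+\kappa(P_i))=\alpha\mu\,(\lambda-\langle w\rangle).$$

Since $0\le\langle w\rangle\le\lambda$, the left side of Eq. (D.3) is at most $\alpha\lambda\max\{\mu,14/15\}\le(\alpha-\gamma)\lambda$.

**Reduction for the other cases.** Put $J=4\langle k\rangle$. Bernoulli's inequality gives $1+K\le(1+J)^{\alpha/2}$. It suffices to prove

$$F:=\sqrt{1+J}\;\omega^2(1+T)\le e^{-\lambda/400}, \tag{D.4}$$

because then $\sqrt{1+K}\,\omega^\alpha(1+T)\le F^{\alpha/2}\le\omega^{\alpha/800}\le\omega^\gamma$. Lemma D.1 and $s\le\langle d\rangle$ give

$$J\le\min\{6\lambda,\ 10(\lambda-s)\}. \tag{D.5}$$

**Case 2: $\log(4/3)\le\lambda\le0.96$.** Let $\xi=\max\{0.4\lambda,\min\{s,1/2\}\}$, so that $0.4\lambda\le\xi\le1/2$. Since $s\omega\le1/4$, Eq. (D.2) gives $\omega^2T\le\xi^2$. Equation (D.5) gives $J\le10(\lambda-\xi)$. Hence

$$\omega^2(1+T)+\frac J{16}\le e^{-2\lambda}+\xi^2+\frac58(\lambda-\xi).$$

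The right side is convex in $(\lambda,\xi)$, and this pair ranges over a quadrilateral. Its values at the four vertices, rounded up, are:

| | $\xi=0.4\lambda$ | $\xi=1/2$ |
|---|---|---|
| $\lambda=\log(4/3)$ | 0.6837 | 0.6799 |
| $\lambda=0.96$ | 0.6541 | 0.6842 |

All are below $0.685=\frac{11}{16}-\frac1{400}$. The tangent line at $J=3$ gives $(1+J)^{-1/2}\ge(11-J)/16$. Thus $\omega^2(1+T)\le(1+J)^{-1/2}-\frac1{400}$, and $F\le1-\frac1{400}\le e^{-\lambda/400}$.

**Case 3: $\lambda\ge0.96$.** Equation (D.2) gives $\omega^2(1+T)\le\omega(\omega+s)\le e^{-\lambda}$. The function $\log(1+6\lambda)/(2\lambda)$ is decreasing, and at $\lambda=0.96$ it equals $\log(2.6)/0.96<0.996$. By Eq. (D.5), $F\le e^{-0.004\lambda}\le e^{-\lambda/400}$. □

### D.3 A potential that controls every leaf

*Proof of Proposition 4.2.* For $0<\eta\le1/m$, define

$$N(h)=\sum_iu_i(h),\qquad v_i(h)=u_i(h)+\eta^2N(h),\qquad \Psi(h)=\prod_iv_i(h)^{\alpha/m}.$$

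Then

$$R(h)\le N(h)^\alpha\le\eta^{-2\alpha}\Psi(h),\qquad \Psi(\varnothing)\le(1+m\eta^2)^\alpha\le2^\alpha. \tag{D.6}$$

Fix a nonterminal $h$ with $R(h)>0$. The rows of $Q_{ix}=v_i(hx)/v_i(h)$ are probability vectors, and $\Psi(hx)=\omega_x^\alpha\Psi(h)$. Some child has $N(hx)>0$, so $\omega=\omega_{x^*}=\max_x\omega_x>0$. Put

$$\lambda=\log\frac1\omega,\qquad q_i=1-Q_{ix^*},\qquad K=\sum_i\kappa(Q_{ix^*}),\qquad \Delta_i=u_i(h)-u_i(hx^*).$$

Then $\sum_iq_i\le m\min\{1,\lambda\}$ and $\Delta_i\le v_i(h)-v_i(hx^*)=v_i(h)q_i$. We apply Lemma 3.1 to the token $x^*$ with $I=\{i:u_i(h)\ge\eta N(h)\}$.

For $i\in I$, we have $v_i(h)\le(1+\eta)u_i(h)$. Hence $p_i(x^*\mid h)=1-\Delta_i/u_i(h)\ge Q_{ix^*}-\eta q_i$. By Eq. (C.1),

$$K_I\le K+2\alpha\eta\sum_iq_i.$$

For $i\notin I$, we have $v_i(h)\le2\eta N(h)$. Moreover $R(h)^{1/\alpha}\ge\max_ju_j(h)$, which is at least $\Delta_i$ and at least $N(h)/m$. Hence

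$$\frac{\Delta_i^\alpha}{R(h)}\le\frac{\Delta_i}{R(h)^{1/\alpha}}\le2m\eta q_i.$$

Equation (5) now yields

$$S(h)\le\sqrt{1+K}\,\Big(1+(\alpha+2m)\eta\sum_iq_i\Big)\le\sqrt{1+K}\;e^{A\eta\min\{1,\lambda\}}.$$

Combining this with Proposition 4.1,

$$S(h)\sum_x\Psi(hx)\le e^{A\eta\min\{1,\lambda\}-\gamma\lambda}\,\Psi(h). \tag{D.7}$$

If $m<m_*$, choose $\eta=\gamma/A\le1/m$. The exponential factor is then at most one. Induction over the tree, using Eq. (2), gives $\sum_yZ(y)\Psi(y)\le\Psi(\varnothing)$. By Eq. (D.6),

$$\mathbb EZ^2=\sum_yZ(y)R(y)\le(2/\eta^2)^\alpha.$$

If $m=m_*$, choose $\eta=1/(AH)$. Each step contributes a factor of at most $e^{1/H}$, and the same induction gives $\mathbb EZ^2\le e\,(2/\eta^2)^\alpha$. □

## E The cyclic model

*Proof of Proposition 4.3.* Put $r=\varepsilon^{\alpha/m}=e^{-\nu/(2\mu)}$. The weights are $b_i=b_1r^{2(i-1)}$, with $b_1=(1-r^2)/(1-\varepsilon^{2\alpha})$.

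After $t$ copies of $\bullet$, the numbers $b_ip_i(\bullet^t)^{2\alpha}$ are

$$b_1r^{2t},\ b_1r^{2(t+1)},\ \dots,\ b_1r^{2(t+m-1)}$$

in cyclic order, starting from the row that acts next. Indeed, the next $\bullet$ multiplies the first entry by $\varepsilon^{2\alpha}=r^{2m}$ and leaves the others unchanged. With $\zeta=\sqrt{b_1}(1-\varepsilon)^\alpha=\sqrt{(1-r^2)\kappa(\varepsilon)}$, it follows that

$$R(\bullet^t)=r^t,\qquad R(\bullet^t\mathrm{EOS})=\zeta r^t,\qquad S(\bullet^t)=S:=r+\zeta. \tag{E.1}$$

Summing $R(y)Z(y)$ over the leaves gives

$$\mathbb EZ^2=(rS)^H+\zeta S\sum_{t=0}^{H-1}(rS)^t. \tag{E.2}$$

Cauchy–Schwarz on the exponential series gives $\sqrt{(e^a-1)(e^{a'}-1)}\ge e^{\sqrt{aa'}}-1$ for $a,a'\ge0$. Therefore

$$S=r\Big(1+\sqrt{(e^{\nu/\mu}-1)(e^\nu-1)}\Big)\ge r\,e^{\nu/\sqrt\mu}. \tag{E.3}$$

Thus $\log(rS)\ge\nu(\sqrt\mu-1)/\mu$, with equality at $\mu=1$. Both claims follow from Eq. (E.2). □

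The zero probabilities in this model are not essential. At fixed $H$, each term $R(y)\prod_tS(y_{\le t})$ is continuous in the token probabilities, because $S$ is bounded and is continuous wherever $R>0$. Strictly positive models therefore come arbitrarily close to Eq. (E.2).

## F Proofs of the main theorems

### F.1 Mean-square error

*Proof of Theorem 5.1.* Propositions 2.1 and 4.2 give the upper bounds for $m\le m_*$. Lemma 3.1, with $I$ containing all rows, gives $S\le\sqrt{m+1}$ and hence the upper bound for $m>m_*$. Propositions 2.1 and 4.3 give the lower bounds for $m\ge m_*$.

It remains to prove the lower bound $c/n$. Take equal weights and identical rows. The first two tokens are independent fair signs $\xi,\xi'$. The third token is a fair sign if $\xi\ne\xi'$, and is deterministic otherwise. All later tokens are deterministic. Each fair step has $S=2^{1-\alpha}$, so column $j$ equals $b\,(a_0+a_1\xi_j\xi_j')$ with $a_1=a_1(\alpha)>0$. The vectors $(\xi_j)_j$ and $(\xi'_j)_j$ are independent, centered and identically distributed. Hence

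$$\mathbb E[\xi_j\xi_j'\xi_l\xi_l']=(\mathbb E\,\xi_j\xi_l)^2\ge0,$$

and the mean-square error is at least $a_1^2/n$. □

### F.2 Selection error

*Proof of Theorem 5.2(a).* The choice of $\theta$ ensures $1-\theta\sqrt{6\mu}\ge1/\alpha$. Equations (6) and (C.5) give

$$\mathbb EZ^{1+\theta}\le e^{\theta(m+m/\sqrt{6\mu})}\sum_yR(y)^{1-\theta\sqrt{6\mu}}\le m\,e^{\theta(m+m/\sqrt{6\mu})}.$$

Proposition 2.1 then gives the tail bound. The two cases with $\theta=1$ follow in the same way from Eq. (7) and Proposition 4.2.

For $e=\widehat W-W$, Cauchy–Schwarz gives $|e_j-e_k|\le\sqrt{b_j+b_k}\,\|e\|_b$. A wrong selection therefore requires $\|e\|_b$ to be at least the margin. □

*Proof of Theorem 5.2(b).* Use the cyclic model and the notation of Appendix E. Equation (E.3) gives $\log S\ge\nu(2\sqrt\mu-1)/(2\mu)>0$, so

$$\vartheta:=\frac{\log(1/r)}{\log S}\le\frac1{2\sqrt\mu-1}.$$

Let $t$ be the least positive integer with $t\equiv2\pmod m$ and $\sqrt{b_2}\,S^t>4n\sqrt m$. Let $H$ be the least multiple of $m$ that is at least $t$. Then $S^t=O(n)$ and $H=O(\log n)$.

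Every row acts $H/m$ times, so all the $B_i$ are equal, and their value is at least $(1-\varepsilon)^\alpha$. Row 1 therefore leads, with margin at least $\delta_0=(b_1-b_2)(1-\varepsilon)^\alpha$.

Consider the future $y^\circ=\bullet^{t-1}\mathrm{EOS}$. Its column has the single nonzero entry $\sqrt{b_2}\,S^t$, in row 2. By Eq. (E.1),

$$G(y^\circ)=\zeta r^{t-1}S^{-t}\ge\zeta\,(S^t)^{-1-\vartheta}\ge c'n^{-1-\vartheta}$$

for some $c'=c'(\alpha,m)>0$. Define the events

$$E_j=\Big\{y_j=y^\circ,\ \ \sum_{l\ne j}Z(y_l)\le4n\sqrt m\Big\}.$$

They are disjoint, because $Z(y^\circ)=S^t>4n\sqrt m$. On $E_j$ we have $n\widehat W_1\le4n\sqrt m<n\widehat W_2$, so row 1 is not selected.

For $l\ne j$, the pair $(U_{js},U_{ls})$ at each position $s$ is uniform on pairs of points in different strata. Its density is at most $n/(n-1)$. The joint density of the two streams is thus at most $(n/(n-1))^H$, which is at most 2 for large $n$. Equation (C.5) gives $\mathbb EZ\le\sqrt m$, so

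$$\mathbb E\big[\mathbf 1\{y_j=y^\circ\}Z(y_l)\big]\le2\sqrt m\,G(y^\circ).$$

Summing over $l\ne j$ and applying Markov's inequality gives $\mathbb P(E_j)\ge G(y^\circ)/2$. The probability of a wrong selection is therefore at least $nG(y^\circ)/2\ge(c'/2)\,n^{-\vartheta}$. □

## G Evaluating the threshold

Write $\ell=\log(1/P)$ and $d=1-P$. The bound $m_*\ge4\alpha$ was proved in Appendix C.1.

**Large $\alpha$.** At $P=1/(\alpha\log\alpha)$, we have $\kappa(P)\to1$ and $\ell\sim\log\alpha$. Hence $m_*\le(2+o(1))\alpha\log_2\alpha$. Conversely, if $P\le(\log\alpha)/\alpha$, then

$$\frac{\ell}{\log(1+\kappa)}\ge\frac{\ell}{\log2}\ge(1-o(1))\log_2\alpha.$$

If $P>(\log\alpha)/\alpha$, then $\ell/\log(1+\kappa)\ge d/\kappa\ge d^{2-2\alpha}\ge\alpha^{2-2/\alpha}$, which exceeds $\log_2\alpha$ for large $\alpha$. Thus $m_*\sim2\alpha\log_2\alpha$.

**The case $\alpha=4$.** At $P=e^{-3}$, we have $\kappa(P)>0.6646$. Hence $m_*(4)<24/\log1.6646<48$. Since the minimum defining $m_*$ is attained, $m_*(4)>47$ follows once we show that $\log(1+\kappa)<8\ell/47$ for all $0<P<1$.

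For $P\ge1/8$, Eq. (C.1) and $(1-P^7)/7\ge(1-P^8)/8$ give $-\kappa'/\kappa\ge7/d$. The function $P\ell/d$ is increasing, so $P\ell/d\ge(\log8)/7>1/7$. It follows that

$$\frac{\mathrm d}{\mathrm dP}\log\frac\kappa\ell\le-\frac7d+\frac1{P\ell}<0.$$

Hence $\log(1+\kappa)/\ell\le\kappa(1/8)/\log8<0.166<8/47$.

For $P\le1/8$, we have $\kappa\le(1-P)^8+10^{-7}$. The function

$$\varphi(\ell)=e^{8\ell/47}-1-(1-e^{-\ell})^8$$

is convex for $\ell\ge\log8$, because $(1-e^{-\ell})^8$ has second derivative $-8P(1-P)^6(1-8P)\le0$ there. Direct evaluation gives

$$\varphi(3)>0.0017,\qquad 0<\varphi'(3)<0.0051,\qquad \varphi'(2.9)<0.$$

The minimum of $\varphi$ therefore lies in $[2.9,3]$. By the tangent line at 3, it exceeds $0.0017-0.00051>10^{-7}$. Thus $1+\kappa<e^{8\ell/47}$ in this range as well. □
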